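# Optimal anytime-valid goodness-of-fit test by multiscale $e$-spacings

Claude

*Autonomous unpublished manuscript*

## Abstract

Hao and Chan (2026) introduced $e$-processes based on spacings to detect localized departures from a null distribution. We construct a multiscale $e$-spacing process that uses spacings of all orders, and prove a finite-sample oracle inequality for it. It attains the full Kullback–Leibler growth rate against every alternative in every dimension. Our main result determines how early any anytime-valid test can detect a localized discrepancy. Suppose that the density has $K$ unknown steps, $K_+$ of them positive, in an unknown window of width $h$, and let $L=\log\{e/(\alpha h)\}$. With high probability, our level-$\alpha$ test rejects by the time the true log-likelihood ratio reaches $L+(K+1+K_+/2)\log L+\omega(h)+O(1)$, uniformly in $\alpha$ and $h$. A slowly varying term $\omega$ is attainable by some test if and only if $\int_0^1e^{-\omega(h)}\,dh/h<\infty$. The same test is first-order optimal for every bounded localized shape, whereas the maximum spacing test is polynomially slower at a notch.

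## 1 Introduction

### 1.1 Background

Hao and Chan (2026) test uniformity by betting on whether the next observation falls in the largest spacings. They prove two growth theorems. Under a separation condition, the logarithm of their maximum spacing process has order $(\log n)^2$ when the density is bounded away from zero. For continuous densities without a flat piece at the relevant level, the logarithm of their maximum spacing set process grows linearly. Its slope is the divergence of a two-cell partition, which is strictly below the Kullback–Leibler (KL) divergence. Their multivariate consistency results require a non-uniform transformed marginal.

For a fixed alternative, the first-order theory is known. Other $e$-processes attain the KL rate (Ram and Ramdas, 2026, Theorem 7.2), and the optimal expected sample size is asymptotic to $\log(1/\alpha)/\mathrm{KL}$ as $\alpha\to0$ (Ramdas, 2026; Degenne and Serré, 2026). Higher-order minimax results cover exponential families and finite sets of alternatives (Pollak, 1978; Fellouris and Tartakovsky, 2012). These results do not describe the cost of locating a narrow discrepancy.

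That cost has been studied for fixed sample sizes. Rivera and Walther (2013), building on Dümbgen and Spokoiny (2001), obtain the leading term of the detection boundary for a bump in a density. Sharpnack and Arias-Castro (2016) give finer expansions for scans in Gaussian noise. To our knowledge, the sequential boundary has not been determined.

### 1.2 Setup for localized alternatives

After the null probability integral transform, we observe i.i.d. variables $U_1,U_2,\ldots$ with law $P$ on $\mathbb T=[0,1)$, which we regard as a circle. The null law $P_0$ is uniform. We write $|A|$ for Lebesgue measure and $\mathrm{KL}(P)=\mathrm{KL}(P\|P_0)$. A *level-$\alpha$ test* is a possibly randomized stopping time $\tau\ge1$ with $P_0(\tau<\infty)\le\alpha$.

A *profile* is a bounded measurable function $g:\mathbb R\to[0,\infty)$ that equals 1 outside $[0,1]$ and is not almost everywhere equal to 1. For $a\in\mathbb T$ and $h\le1/2$, define the density
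$$p_{g,a,h}(a+u)=g(u/h)/z,\qquad 0\le u<1,\qquad z=1+h\textstyle\int(g-1).$$
Thus $g$, $a$ and $h$ are the shape, location and width of the discrepancy. None of them is known to our test. Throughout,
$$L=\log\frac{e}{\alpha h}.$$

This article makes three contributions.

- Methodologically, it gives an explicit $e$-process that combines spacings of all orders.
- Theoretically, it bounds the regret of this process in finite samples. This removes the conditions in the growth theorems of Hao and Chan and raises their rates to $\mathrm{KL}(P)$.
- It proves a matching lower bound for all anytime-valid tests. For step profiles, this identifies the attainable rejection thresholds up to an additive constant.

Section 2 defines the test. Section 3 gives the oracle inequality, and Section 4 gives the optimality results. Section 5 treats multivariate data. The proofs are in the appendices.

## 2 Methodology: multiscale $e$-spacing likelihood ratio test

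The penalty for not knowing the width is a function $\omega:(0,1]\to[0,\infty)$.

**Condition 1 (Scale penalty).**

- (a) $|\omega(h)-\omega(h')|\le3|\log(h/h')|$, and $\omega(h)=o\{\log(1/h)\}$ as $h\to0$.
- (b) $\int_0^1e^{-\omega(h)}\,dh/h\le1$.

Our default is $\omega(h)=\log y+2\log(1+\log y)$ with $y=\log(e/h)$. The test always uses an $\omega$ satisfying Condition 1.

A *spacing partition* at time $n$ is a partition $\mathcal B=(B_0,\ldots,B_K)$ of $\mathbb T$ into arcs of positive length, in cyclic order, with $K\ge1$. Its cut points are observations, and each may belong to either adjacent arc. The background arc $B_0$ must contain an observation. Let $d_k=|B_k|$, and let $m_k$ be the number of observations in $B_k$. Each $d_k$ is a spacing of some order. Put
$$\hat p_k=\frac{m_k}{nd_k},\qquad h_{\mathcal B}=1-d_0,\qquad \delta_{\mathcal B}=\min_{0\le k\le K}\frac{d_k}{m_k+1}.$$

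**Definition 1 (Multiscale $e$-spacing statistic).** With $0\log0=0$, let $\ell_n(\mathcal B)=\sum_{k=0}^Km_k\log\hat p_k$ and
$$\mathrm{pen}(\mathcal B)=\log\frac1{h_{\mathcal B}}+\omega(h_{\mathcal B})+(K+1)\Big(\log\frac{h_{\mathcal B}}{\delta_{\mathcal B}}+6\Big)+\sum_{k\ge1:\,m_k\ge1}\Big(\frac12\log m_k+\Big|\log\frac{\hat p_k}{\hat p_0}\Big|\Big).$$
Define
$$\Lambda_n=\max_{\mathcal B}\exp\{\ell_n(\mathcal B)-\mathrm{pen}(\mathcal B)\},\qquad \tau_\alpha=\inf\{n:\Lambda_n\ge1/\alpha\}.$$
We set $\Lambda_1=0$, and $\Lambda_n=\infty$ if two observations coincide.

The four penalty terms pay for the location, the width, the cut points and the heights. Penalized irregular histograms are classical (Rozenholc et al., 2009). So is the principle that a jump costs twice as much as a smooth parameter (Merhav, 1993). The penalty above is designed to be valid at all times and sharp at all widths.

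**Proposition 1.** *Under $P_0$, $\Lambda_n$ is almost surely bounded by a nonnegative martingale with initial value at most 1. Hence $\Lambda_n$ is an $e$-process and $\tau_\alpha$ is a level-$\alpha$ test.*

## 3 Growth and rejection time

### 3.1 Oracle inequality

We compare $\Lambda_n$ with the likelihood ratio of a step density $q$. Let $A_0,\ldots,A_K$, with $K\ge1$, be its arcs of constancy in cyclic order, so neighbouring values differ. Put
$$h=1-|A_0|,\qquad \rho=\min_k|A_k|,\qquad J=E_P\log q(U_1).$$

**Condition 2 ($R$-regular pair).** The law $P$ is atomless, $R\ge2$, and:

- (a) $\rho\ge h/R$, $|A_0|\ge1/R$ and $q\le R$.
- (b) $P(A_0)>0$. Whenever $P(A_k)>0$, we have $P(A_k)/|A_k|\in[1/R,R]$ and $q\ge1/R$ on $A_k$.
- (c) At each jump of $q$, the adjoining arc of length $\rho/4$ on the higher side has probability at least $h/R$.
- (d) $J\ge h/R$.

The law $P$ need not have a density. The condition only fixes the constants, since we will see that every atomless $P\ne P_0$ has regular partners $q$ with $J$ approaching $\mathrm{KL}(P)$.

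Let $K_+$ be the number of $k\ge1$ with $P(A_k)>0$, and define
$$\kappa=K+1+\frac{K_+}2,\qquad b=L+\kappa\log L+\omega(h).\tag{1}$$
The oracle log-likelihood ratio and its passage times are
$$S_n=\sum_{t=1}^n\log q(U_t),\qquad T_q(y)=\inf\{n\ge0:S_n\ge y\}.$$

**Theorem 1 (Oracle inequality).** *Under Condition 2, the following hold with constants $c,C>0$ that depend only on $R$ and $\omega$.*

1. *For each $x\ge1$, with probability at least $1-Ce^{-cx}$,*
$$\log\Lambda_n\ge S_n-\log\frac1h-\omega(h)-\kappa\log(nh)-C\qquad\text{for all }n\ge x/h.\tag{2}$$
2. *For every $\alpha\in(0,1)$,*
$$P\{\tau_\alpha>T_q(b+C)\}\le Ce^{-cL}\qquad\text{and}\qquad J\,E_P\tau_\alpha\le b+C.$$

If $P$ has a step density, we may take $q$ to be that density. The benchmark is then the true likelihood ratio. The oracle of Hao and Chan is restricted to binary bets on a given spacing region.

### 3.2 Fixed alternatives

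**Corollary 1 (Almost sure limit).** *For every $P\ne P_0$,*
$$\frac1n\log\Lambda_n\to\mathrm{KL}(P)\in(0,\infty]\quad\text{almost surely},\qquad \lim_{\alpha\to0}\frac{E_P\tau_\alpha}{\log(1/\alpha)}=\frac1{\mathrm{KL}(P)}.$$

Spacings therefore attain the known first-order optimum without any regularity assumption. The next section goes beyond that optimum.

## 4 Localized discrepancy

### 4.1 Optimal rejection time for step profiles

**Definition 2 (Step class).** Let $Y_0,\ldots,Y_K\subset[0,1]$, with $K\ge1$, be disjoint nondegenerate closed intervals in increasing order. Let each of $\Theta_1,\ldots,\Theta_K$ be either $\{0\}$ or a nondegenerate compact interval in $(0,\infty)$. Set $\Theta_0=\Theta_{K+1}=\{1\}$, and assume $\Theta_k\cap\Theta_{k+1}=\varnothing$ for $0\le k\le K$. The *step class* $\mathcal G$ consists of the profiles equal to $\theta_k$ on $[y_{k-1},y_k)$ and to 1 elsewhere, where $y_k\in Y_k$ and $\theta_k\in\Theta_k$.

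Write $\mathcal P_h=\{p_{g,a,h}:g\in\mathcal G,\ a\in\mathbb T\}$. Define $\kappa$ and $b$ by (1), where $K_+$ counts the nondegenerate $\Theta_k$.

**Theorem 2 (Optimality).** *For each step class there are constants $c,C,j_0>0$, independent of $\alpha$ and $h$, with the following properties.*

1. *For all $\alpha\in(0,1)$, $h\le1/2$ and $p\in\mathcal P_h$,*
$$P_p\{\tau_\alpha\le T_p(b+C)\}\ge1-Ce^{-cL},\qquad \mathrm{KL}(p)\,E_p\tau_\alpha\le b+C.$$
2. *For every $\alpha\in(0,1)$ and every level-$\alpha$ test $\tau$, there are weights $w_j\ge2^{-j-1}$ with $\sum_{j\ge j_0}w_j\le1$ such that the following holds. For $j\ge j_0$, put $h=2^{-j}$ and $b_j=L+\kappa\log L+\log(1/w_j)$. Then, for all $x\ge0$,*
$$\inf_{p\in\mathcal P_h}P_p\{\tau<T_p(b_j-x)\}\le\alpha+Ce^{-cx},\qquad \sup_{p\in\mathcal P_h}\mathrm{KL}(p)\,E_p\tau\ge(1-\alpha)b_j-C.$$

The factor $1-\alpha$ arises because a test may spend its level on an immediate rejection. It can be absorbed in $C$ when $\alpha L$ is bounded. The probability bounds match for every $\alpha$ and give the following characterization.

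**Corollary 2 (Integral test).** *Fix $\alpha\in(0,1)$, a step class, and a function $\omega$ satisfying Condition 1(a). There exist a level-$\alpha$ test $\tau$ and a constant $C$ with*
$$\liminf_{h\to0}\inf_{p\in\mathcal P_h}P_p\{\tau\le T_p(b+C)\}>\alpha\tag{3}$$
*if and only if $\int_0^1e^{-\omega(h)}\,dh/h<\infty$. In that case, the multiscale $e$-spacing test with $\omega$ increased by a constant makes the left side of (3) equal to 1.*

**Example 1 (Notch or bump).** Here $K=K_+=1$, so $\kappa=5/2$. For fixed $\alpha$ and the default $\omega$,
$$b=\log\frac1h+\frac72\log\log\frac1h+\{1+o(1)\}\log\log\log\frac1h.$$
By Corollary 2, no test can lower any of the three coefficients. For fixed small $h$ and $\alpha\to0$, the minimax value of $\mathrm{KL}(p)E_p\tau$ is $\log(1/\alpha)+\frac52\log\log(1/\alpha)+O(1)$.

**Example 2 (Empty notch).** Here $K=1$ and $K_+=0$, so $7/2$ becomes $3$. In terms of the sample size, the threshold begins $\log n+2\log\log n+\log\log\log n$. This agrees with the strong laws for the maximal uniform spacing (Devroye, 1981; Deheuvels, 1982).

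### 4.2 General profiles

**Theorem 3.** *Fix any profile $g$ and $\varepsilon\in(0,1)$, and write $p=p_{g,a,h}$. As $h\to0$, uniformly in $a$ and $\alpha$,*
$$\mathrm{KL}(p)\,E_p\tau_\alpha\le\{1+o(1)\}L,\qquad P_p\{\mathrm{KL}(p)\,\tau_\alpha\le(1+\varepsilon)L\}\to1.$$
*Conversely, uniformly in $\alpha$ and over all level-$\alpha$ tests $\tau$,*
$$\sup_a\mathrm{KL}(p)\,E_p\tau\ge(1-\alpha)L-O(1),\qquad \inf_aP_p\{\mathrm{KL}(p)\,\tau\le(1-\varepsilon)L\}\le\alpha+o(1).$$

The competing test may depend on $g$ and $h$. So, to first order, nothing is lost by not knowing the shape or the width.

### 4.3 Suboptimality of the maximum spacing

Let $D_t$ be the largest spacing of $U_1,\ldots,U_t$ in $[0,1]$. Let $I_t$ indicate that $U_t$ falls in the largest spacing at time $t-1$, and put $\hat D_{t-1}=(\log t)/t$. The maximum spacing process of Hao and Chan is
$$\Lambda_n^{(1,\infty)}=\prod_{t=2}^n\lambda_t,\qquad \lambda_t=\Big(\frac{\hat D_{t-1}}{D_{t-1}}\Big)^{I_t}\Big(\frac{1-\hat D_{t-1}}{1-D_{t-1}}\Big)^{1-I_t}.$$

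**Proposition 2.** *Let $g=\theta\in(0,1)$ on $[0,1]$, and let $p=p_{g,a,h}$ with $a\le1-h$. For every $\gamma<1/(1-\theta)$, as $h\to0$,*
$$P_p\Big(\max_{n\le h^{-\gamma}}\Lambda_n^{(1,\infty)}\ge1/\alpha\Big)\le\alpha+o(1).$$

When the density is halved on the window, that test needs at least $h^{-2+o(1)}$ observations. Ours needs order $h^{-1}\log(1/h)$.

## 5 Multivariate distribution test

After the Rosenblatt transform, the null law of $U_t$ is uniform on $[0,1)^d$. For $\sigma\in\{0,1/3\}^d$, interleave the binary digits of the coordinates of $U_t+\sigma$ modulo 1, using terminating expansions where possible. Let $\Lambda_n^\sigma$ be our statistic for the resulting scalar stream, and put
$$\bar\Lambda_n=2^{-d}\sum_\sigma\Lambda_n^\sigma.$$
The shifts are the standard one-third trick of dyadic analysis. Profiles on $\mathbb R^d$ equal 1 outside $[0,1]^d$, and $p_{g,a,h}(a+u)\propto g(u/h^{1/d})$. Thus $h$ is now a volume.

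**Theorem 4.** *The process $\bar\Lambda_n$ is an $e$-process. Corollary 1 holds for it at every non-uniform law on $[0,1)^d$. Theorem 3 holds for it at every profile bounded away from zero.*

This includes dependent coordinates with uniform marginals, the case left open by Hao and Chan.

## Appendix A. Proofs of main results

Unnumbered constants $c,C>0$ may change from line to line. We write $N_n(A)$ for the number of $U_1,\ldots,U_n$ in $A$. Lemmas 1–4 are stated and proved in Appendix B.

### A.1 Proof of Proposition 1

We use the method of mixtures (Robbins, 1970), with the familiar Jensen lower bound for a Bayes factor.

**Step 1: The mixture.** Consider step functions $f$ that equal $\theta_1,\ldots,\theta_K$ on consecutive arcs of lengths $d_1,\ldots,d_K$ starting at $x_0$, and equal 1 elsewhere. Define a measure $\Pi$ on them as follows. For each $K\ge1$, give $(x_0,d_1,\ldots,d_K)$ the density $e^{-1-\omega(h)}h^{-K}$, where $h=\sum_{k\ge1}d_k<1$. Independently, each $\theta_k$ is zero with probability $1/2$, and otherwise $\log\theta_k$ has density $e^{-|s|}/2$. The total mass is
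$$\sum_{K\ge1}\frac{e^{-1}}{(K-1)!}\int_0^1e^{-\omega(h)}\frac{dh}h\le1.$$
Hence $M_n=\int\prod_{t\le n}\{f(U_t)/\int f\}\,\Pi(df)$ is a nonnegative $P_0$-martingale with $M_0\le1$. We show that $\Lambda_n\le M_n$ when there are no ties.

**Step 2: A random perturbation.** Fix $\mathcal B$, and write $h=h_{\mathcal B}$ and $\delta=\delta_{\mathcal B}$. Let $f$ equal $\theta_k=\hat p_k/\hat p_0$ on $B_k$. Form $f'$ by the following independent changes.

- Move each cut point into the adjacent arc of smaller height, by a distance uniform on $(0,\delta/3)$. If the heights are equal, fix either direction.
- Multiply each positive $\theta_k$ with $k\ge1$ by $e^{\xi_k}$, where $\xi_k$ is uniform on $(-m_k^{-1/2},m_k^{-1/2})$.

Since $d_k\ge\delta$, every arc keeps a positive length, and the new width lies in $[h/3,5h/3]$. The first change does not decrease $f$ at any point, and $E\xi_k=0$. Therefore $E\log f'(U_t)\ge\log f(U_t)$ for every $t$.

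Next, $\hat p_k\delta\le1/n$ and $Ee^{\xi_k}\le1+1/(5m_k)$. It follows that
$$\hat p_0\,E\!\int f'\le\frac1n\sum_{k:\,m_k\ge1}\Big(m_k+\frac23\Big)\Big(1+\frac1{5m_k}\Big)\le1+\frac{K+1}n.$$
By Jensen's inequality,
$$E\sum_{t\le n}\log\frac{f'(U_t)}{\int f'}\ge\ell_n(\mathcal B)-(K+1).\tag{4}$$

**Step 3: The prior mass.** Use the cut points and the logarithms of the positive heights as coordinates. The change from lengths to cut points has Jacobian 1. In these coordinates, $f'$ is uniform on a box of volume
$$V=(\delta/3)^{K+1}\prod\nolimits_+2m_k^{-1/2},$$
where $\prod_+$ runs over $k\ge1$ with $m_k\ge1$. If $K_0$ arcs are empty, the density of $\Pi$ on this box is at least
$$\pi=e^{-1-\omega(h)-3\log3}\,(5h/3)^{-K}\,2^{-K_0}\prod\nolimits_+\tfrac14e^{-|\log\theta_k|-1}.$$
Jensen's inequality and (4) give $\log M_n\ge\log(\pi V)+\ell_n(\mathcal B)-(K+1)$. The numerical constants subtracted here total at most $2+4\log3+K(2+\log10)$, which is at most $6(K+1)$. So $\log M_n\ge\ell_n(\mathcal B)-\mathrm{pen}(\mathcal B)$. Optional stopping and Ville's inequality finish the proof. ∎

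### A.2 Proof of Theorem 1

**Step 1: A good event.** Let $W=\mathbb T\setminus A_0$. Condition 2 gives $K\le R$ and $P(W)\le Rh$, and $|\log q(U_1)|\le\log R$ almost surely. Since $q$ integrates to 1, we have $|q-1|\le R^2h$ on $A_0$, and so $|\log q|\le R^3h$ there. Consequently,
$$h/R\le J\le Ch,\qquad E_P\{\log q(U_1)\}^2\le Ch.$$

For $x\ge1$, let $\mathcal E_x$ be the event that, for all $n\ge x/h$:

- $S_n\ge nJ/2$;
- $nP(A_k)/2\le N_n(A_k)\le2nP(A_k)$ for every $k$;
- every arc in Condition 2(c) contains one of $U_1,\ldots,U_n$.

Apply Lemma 1 to $\log q(U_t)$ and to the indicators of $A_1,\ldots,A_K$ and $W$. The indicator of $W$ controls $N_n(A_0)$. Each arc in Condition 2(c) is empty at time $\lceil x/h\rceil$ with probability at most $e^{-x/R}$. Hence $P(\mathcal E_x^c)\le Ce^{-cx}$. We discard the null event that observations tie or fall on a jump.

**Step 2: Proof of (2).** Work on $\mathcal E_x$ with $n\ge x/h$. Move each jump of $q$ to the nearest observation on its higher side, and keep that observation in the higher arc. Each jump moves by at most $\rho/4$. This gives a spacing partition $\mathcal B$ with
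$$m_k=N_n(A_k),\qquad \frac12\le\frac{d_k}{|A_k|}\le\frac32,\qquad \frac12\le\frac{h_{\mathcal B}}h\le\frac32.$$
The modified step function agrees with $q$ at all observations and has integral at most 1. Gibbs' inequality therefore gives $\ell_n(\mathcal B)\ge S_n$.

Whenever $m_k>0$, we have $1/(3R)\le\hat p_k\le4R$. Since $nh\ge1$, it follows that $(m_k+1)/d_k\le6Rn$ for every $k$. Thus $h_{\mathcal B}/\delta_{\mathcal B}\le9Rnh$. Exactly $K_+$ of $m_1,\ldots,m_K$ are positive, and each is at most $2Rnh$. By Condition 1(a),
$$\mathrm{pen}(\mathcal B)\le\log(1/h)+\omega(h)+\kappa\log(nh)+C_1.$$
This proves (2) on $\mathcal E_x$, with constant $C_1$.

**Step 3: Comparison with the oracle.** Note that $L\le b\le CL$. Let $T=T_q(b+C_0)$, with $C_0>0$ to be chosen. Put $n_0=\lceil x/h\rceil$. On $\mathcal E_x$,
$$\max_{n\le n_0}S_n\le N_{n_0}(W)\log R+R^3n_0h\le C_2x.$$
Take $x=L/(2C_2)$. We may assume $x\ge1$, since otherwise the probability bound is trivial for large $C$.

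On $\mathcal E_x$ we then have $T>n_0$. Hence $(T-1)J/2\le S_{T-1}<b+C_0$, and so $Th\le C_3(1+C_0)L$, where $C_3$ does not depend on $C_0$. By (2),
$$\log\Lambda_T\ge\log(1/\alpha)+C_0-\kappa\log\{C_3(1+C_0)\}-C_1.$$
For large $C_0$, this is at least $\log(1/\alpha)$. Thus $P(\tau_\alpha>T)\le Ce^{-cL}$.

**Step 4: The expectation.** Let $x\ge C_4L$ with $C_4$ large. On $\mathcal E_x$, inequality (2) and $S_n\ge nJ/2$ force rejection by time $\lceil x/h\rceil$. So $P(h\tau_\alpha>2x)\le Ce^{-cx}$ for these $x$, which gives $E_P(h\tau_\alpha)^2\le CL^2$.

Wald's identity gives $JE_PT\le b+C_0+\log R$. By the Cauchy–Schwarz inequality,
$$JE_P\tau_\alpha\le JE_PT+CL\,P(\tau_\alpha>T)^{1/2}\le b+C.\qquad∎$$

### A.3 Proof of Corollary 1

If $P$ has an atom, then $\mathrm{KL}(P)=\infty$. Also $\Lambda_n=\infty$ from the second visit to that atom, a time with finite mean. Both claims follow.

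Now let $P$ be atomless, and fix $0<J'<\mathrm{KL}(P)$. The KL divergence is the limit of the divergences over dyadic partitions. So a fine histogram of $P$, mixed with a little of $P_0$, is a positive step density $q$ with $E_P\log q>J'$.

Apply Lemma 2 with $\mu=P$, and renormalize. This does not decrease $E_P\log q$, so $q$ remains non-constant. Choose an arc of positive probability as $A_0$. Then Condition 2 holds for some $R$. Theorem 1 gives $\liminf n^{-1}\log\Lambda_n\ge J'$ almost surely, and $\limsup_{\alpha\to0}E_P\tau_\alpha/\log(1/\alpha)\le1/J'$. Let $J'\uparrow\mathrm{KL}(P)$.

For the reverse bounds, we may assume that $\mathrm{KL}(P)<\infty$, so $P$ has a density $p$. Proposition 1 gives $E_P\{\Lambda_n/\prod_{t\le n}p(U_t)\}\le1$. By the Borel–Cantelli lemma, $\Lambda_n\le n^2\prod_{t\le n}p(U_t)$ eventually, and the strong law gives the first limit. The second follows from Wald's classical bound $\mathrm{KL}(P)E_P\tau\ge\log(1/\alpha)$ for level-$\alpha$ tests. ∎

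### A.4 Proof of Theorem 2

Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

For part 1, let $p\in\mathcal P_h$. This density is bounded, and it takes two values at least $c$ apart on arcs of length at least $ch$. So $\mathrm{KL}(p)\ge H^2(p,1)\ge ch$. Definition 2 gives the rest of Condition 2 for the pair $(P_p,p)$, with $R$ depending only on $\mathcal G$. The actual width $(y_K-y_0)h$ lies in $[ch,h]$, which changes $b$ by $O(1)$. Theorem 1 now applies.

For part 2, we divide the null error probability among time windows, in the spirit of Farrell (1964). Within each window we use a second moment bound over locations, as is usual in signal detection.

**Step 1: Priors and weights.** Split $\mathbb T$ into $N=1/h=2^j$ slots $[sh,(s+1)h)$. Let $\nu_s$ be the law of $p_{g,sh,h}$ when the jumps and positive heights of $g$ are independent and uniform on their ranges. Put
$$M_{s,n}=\int\prod_{t\le n}p'(U_t)\,\nu_s(dp').$$
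Let $\bar P$ be the joint law under which $s$ is uniform, $p\sim\nu_s$, and the data have density $p$. Here $S_n=\sum_{t\le n}\log p(U_t)$.

If $p$ and $p'$ belong to different slots and have normalizers $z$ and $z'$, then
$$\int pp'=1-\frac{(z-1)(z'-1)}{zz'}\le1+\eta,\qquad \eta=Ch^2.\tag{5}$$

Let $n_1=\lceil\epsilon L/h\rceil$ and $n_2=\lceil DL/h\rceil$. The small constant $\epsilon$ and the large constant $D$ are chosen in Step 2 and depend only on $\mathcal G$. Take $j_0$ so large that $\epsilon L\ge1$. Put $\beta_j=P_0(n_1<\tau\le n_2)$.

The ratio $L/h$ at least doubles when $j$ increases by one. So each integer belongs to at most a constant number $C_0$ of the windows $(n_1,n_2]$, and $\sum_j\beta_j\le C_0\alpha$. Define
$$w_j=\frac{\beta_j}{2C_0\alpha}+2^{-j-1}.$$
Then $\sum_jw_j\le1$. Also $\log(1/w_j)\le L$, and so $b_j\le(2+\kappa)L$.

**Step 2: Three likely events.** Fix $0\le x\le L$.

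First, for $t\le n_1$, we have $\log M_{s,t}\le C\{N_{n_1}(\text{slot }s)+n_1h\}$. By Lemma 1, this is at most $C\epsilon L$ outside an event of probability $2e^{-c\epsilon L}$. For small $\epsilon$, we therefore have
$$\max_{t\le n_1}M_{s,t}\le e^{L/2}\tag{6}$$
with probability at least $1-2e^{-cL}$.

Second, Markov's inequality for $e^{-S_n/2}$ gives $P_p(S_n<y)\le\exp\{y/2-nH^2(p,1)/2\}$. For large $D$, we therefore have
$$T_p(b_j)\le n_2\tag{7}$$
with probability at least $1-e^{-L}$.

Third, Lemma 3 shows that, with probability at least $1-Ce^{-x/4}$,
$$M_{s,t}\le e^{S_t+x/2}L^{-\kappa}\qquad\text{for all }t\ge n_1.\tag{8}$$

**Step 3: The probability bound.** Suppose that (6)–(8) hold and $\tau<T_p(b_j-x)$. Put $\Gamma=e^{L-x/2}/w_j$, so that $\Gamma\ge e^{L/2}$. Then one of two events occurs:

- $\tau\le n_1$ and $\max_{t\le\tau}M_{s,t}\le e^{L/2}$;
- $n_1<\tau\le n_2$ and $\max_{t\le\tau}M_{s,t}\le\Gamma$.

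Let $\Delta=(1+\eta)^{n_2}-1$. By (5) and Lemma 4, these events have total $\bar P$-probability at most
$$P_0(\tau\le n_2)+(C\alpha he^{L/2}+\alpha\Delta)^{1/2}+(C\beta_jh\Gamma+\alpha\Delta)^{1/2}.$$
Now $\alpha h=e^{1-L}$, and $\beta_jh\Gamma\le2C_0e^{1-x/2}$. For $j_0$ large,
$$\alpha\Delta\le C\alpha hLe^{ChL}\le CLe^{-L/2}.$$
Therefore
$$\bar P\{\tau<T_p(b_j-x)\}\le\alpha+Ce^{-cx}.\tag{9}$$
The left side decreases in $x$ and vanishes for $x\ge(2+\kappa)L$. So (9) holds for all $x\ge0$ after reducing $c$.

**Step 4: The expectation bound.** We may assume $E_p\tau<\infty$ for all $p\in\mathcal P_h$. Wald's identity gives $\mathrm{KL}(p)E_p\tau=E_pS_\tau$.

The process $e^{-S_n}$ is a $P_p$-supermartingale. So, after any finite stopping time, $S_n$ ever falls by $x$ or more with probability at most $e^{-x}$. This gives $E_p\max(-S_\tau,0)\le1$. Together with (9), it also gives
$$\bar P(S_\tau\le b_j-2x)\le\alpha+Ce^{-cx}.$$
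Hence
$$\bar ES_\tau\ge\int_0^{b_j}(1-\alpha-Ce^{-cy})\,dy-1\ge(1-\alpha)b_j-C.\qquad∎$$

### A.5 Proof of Corollary 2

If the integral is finite, adding a constant to $\omega$ gives Condition 1(b). Theorem 2(1) then applies.

Conversely, assume (3). The increments of $S_n$ are at most a constant $C_1$, so $T_p(y)<T_p(y+C_1)$ for $y>0$. Choose $x$ so that the bound $\alpha+Ce^{-cx}$ of Theorem 2(2) is below the left side of (3). Then $b_j-x<b+C+C_1$ for all large $j$. That is, $w_j\ge ce^{-\omega(2^{-j})}$. Hence $\sum_je^{-\omega(2^{-j})}<\infty$, and Condition 1(a) shows that the integral is finite. ∎

### A.6 Proof of Theorem 3

**Upper bounds.** Put $I=\int(g\log g-g+1)>0$. For a positive step profile $f$ and $q=p_{f,a,h}$, expanding the normalizers gives
$$\mathrm{KL}(p)=hI+O(h^2),\qquad J=h\int(g\log f-f+1)+O(h^2).$$

Fix $\epsilon\in(0,1/2)$. On $[0,1]$, let $f$ be a fine dyadic average of $g$ plus a small positive constant. By bounded convergence, we can make the last integral exceed $(1-\epsilon)I$. Apply Lemma 2 with $\mu(du)=g(u)\,du$. This does not decrease the integral, and $f$ remains 1 outside $[0,1]$.

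The resulting $f$ does not depend on $a$ or $h$. Every length and probability of an arc at scale $h$ in Condition 2 is a fixed multiple of $h$ or $h/z$. So, for small $h$, the pair $(P_p,q)$ is regular with a fixed $R$, and $J\ge(1-2\epsilon)\mathrm{KL}(p)$.

Since $b=\{1+o(1)\}L$ uniformly in $\alpha$, Theorem 1(2) gives the expectation bound on letting $\epsilon\downarrow0$.

For the probability bound, take $n=\lfloor(1+\varepsilon)L/\mathrm{KL}(p)\rfloor$ and $\epsilon$ small. Lemma 1 gives $S_n\ge(1+\varepsilon/2)L$ with probability tending to 1. Inequality (2) then gives $\Lambda_n\ge1/\alpha$ with probability tending to 1.

**Lower bounds.** Use $\lfloor1/h\rfloor$ slots, with $\nu_s$ the point mass at $p_{g,sh,h}$. Then $M_{s,n}=e^{S_n}$, and (5) still holds. Since $H^2(p,1)\ge ch$ for small $h$, the argument for (7) gives $P_p\{T_p(L)>n_2\}\le e^{-L}$.

For $0\le x\le L$, apply Lemma 4 on $(0,n_2]$ with $\Gamma=e^{L-x}$. As in Step 3 of A.4, this gives (9) with $L$ in place of $b_j$. Step 4 of A.4 gives the expectation bound.

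Finally, take $x=\varepsilon L/2$. Since $\mathrm{Var}_p\{\log p(U_1)\}\le Ch$, Kolmogorov's maximal inequality gives
$$P_p\{T_p(L-x)\le(1-\varepsilon)L/\mathrm{KL}(p)\}=O(1/L).$$
The probability bound follows. ∎

### A.7 Proof of Proposition 2

We may assume $\gamma>1$. Put $t_0=\lceil h^{-1/2}\rceil$ and $t_1=\lfloor h^{-\gamma}\rfloor$. Let $\mathcal A$ be the event that the largest spacing avoids the notch at all times in $[t_0,t_1]$.

**Step 1: $P_p(\mathcal A)\to1$.** Choose $\epsilon\in(0,1/4)$ so that $\theta'=\theta(1-4\epsilon)$ satisfies $\gamma(1-\theta')<1$.

The largest spacing of $t$ uniform points is almost surely asymptotic to $(\log t)/t$ (Devroye, 1981). The true distribution function is Lipschitz with constant $1/z$, and $z\to1$. So, with probability tending to 1, $D_t\ge(1-\epsilon)(\log t)/t$ for all $t\ge t_0$.

On this event, throughout a time block $[t,(1+\epsilon)t]$, the largest spacing has length at least $r=(1-2\epsilon)(\log t)/t$. Suppose it meets the notch during the block. Then some interval in $[0,1]$ of length $(1-2\epsilon)r$, starting on the grid $\epsilon r\mathbb Z$ and lying within $r$ of the notch, is empty at time $t$.

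There are $O(1+ht)$ such intervals. Since $p\ge\theta$, each is empty with probability at most $t^{-\theta'}$. Summing over geometrically growing blocks gives $O(t_0^{-\theta'}+ht_1^{1-\theta'})=o(1)$.

**Step 2: The drift on $\mathcal A$.** If the largest spacing at time $t-1$ avoids the notch, then $I_t=1$ with conditional probability $D_{t-1}/z$. Hence
$$E_p(\lambda_t\mid U_1,\ldots,U_{t-1})=1+\Big(\frac1z-1\Big)\frac{\hat D_{t-1}-D_{t-1}}{1-D_{t-1}}\le1+\frac{2h\log t}t.$$
The product of these bounds up to $t_1$ is $1+o(1)$.

Let $\tau$ be the rejection time. Apply Ville's inequality from time $t_0$ to the process stopped when the largest spacing first meets the notch. This gives
$$P_p(\tau\le t_1,\mathcal A)\le\{1+o(1)\}\,E_p\min\{1,\alpha\Lambda^{(1,\infty)}_{\tau\wedge t_0}\}.$$
The laws of the first $t_0$ observations under $P_p$ and $P_0$ differ by $O(ht_0)=o(1)$ in total variation. Under $P_0$, the last expectation is at most $\alpha$. ∎

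### A.8 Proof of Theorem 4

Shifting and interleaving is a Borel injection that preserves the uniform law. It therefore preserves KL divergence. Validity and the claims of Corollary 1 follow, because $2^{-d}\max_\sigma\Lambda_n^\sigma\le\bar\Lambda_n\le\max_\sigma\Lambda_n^\sigma$.

For a localized alternative, choose $k$ with $3h^{1/d}\le2^{-k}<6h^{1/d}$. The grids $2^{-k}\mathbb Z$ and $2^{-k}\mathbb Z-1/3$ are at distance $2^{-k}/3$. So, for some $\sigma$, the shifted window lies in one dyadic cube of side $2^{-k}$, up to a null set.

In these shifted coordinates, let $q$ average $p$ over the dyadic subcubes of side $2^{-k-r}$. By continuity of translations in $L^1$, we have $\|q-p\|_1\le\epsilon_rh$, where $\epsilon_r\to0$ uniformly in $a$ and $h$. Since $p$ is bounded above and below,
$$J=\int q\log q\ge\mathrm{KL}(p)-C\epsilon_rh.$$

After interleaving, $q$ is a step density that is constant outside an interval of length at most $6^dh$. Its steps have length at least $2^{-rd}h$. For fixed large $r$, Condition 2 therefore holds uniformly in $a$ and small $h$. The upper bounds follow as in A.6, at level $2^{-d}\alpha$. The lower bounds of A.6 apply with $\lfloor h^{-1/d}\rfloor^d$ disjoint cubes as slots. ∎

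## Appendix B. Proofs of auxiliary results

**Lemma 1.** *Let $Y_t$ be i.i.d. with $|Y_t|\le R$ and $EY_t^2\le Rh$. For each $\epsilon>0$, there is $c=c(R,\epsilon)>0$ such that, for all $x>0$,*
$$P\Big\{\Big|\sum_{t\le n}(Y_t-EY_t)\Big|>\epsilon nh\text{ for some }n\ge x/h\Big\}\le2e^{-cx}.$$

*Proof.* Put $\lambda=\min(1,\epsilon)/(2R)$. Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $Ee^{\pm\lambda(Y_1-EY_1)}\le e^{\lambda\epsilon h/2}$. Ville's inequality for the two exponential supermartingales gives the claim with $c=\lambda\epsilon/2$. ∎

**Lemma 2.** *Let $\mu$ be an atomless, locally finite measure on $\mathbb T$, or on $\mathbb R$ with positive mass on every half-line. Let $f$ be a positive function with finitely many steps. There is a positive step function $\tilde f\le f$, equal to $f$ $\mu$-almost everywhere, such that every one-sided neighbourhood on the higher side of each jump has positive mass.*

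*Proof.* If a step has zero mass and a lower neighbour, give it that neighbour's value. This reduces the number of steps. After finitely many such moves, the higher step at every jump has positive mass. Now move each jump into its higher step, across the longest adjoining interval of zero mass. No step disappears, because $\mu$ is atomless. Maximality of these intervals gives the last property. ∎

The next proof uses the square-root martingale argument of Walker (2004).

**Lemma 3.** *In the setting of A.4, let $p$ be in the support of $\nu_s$. For all $v>0$,*
$$P_p\Big\{\sup_{n\ge n_1}M_{s,n}e^{-S_n}>v\,(n_1h)^{-\kappa}\Big\}\le Cv^{-1/2}.$$

*Proof.* We first show that, for any $p,p'$ in the support of $\nu_s$,
$$H^2(p,p')\asymp h\Big\{\sum_{k=0}^K|y_k-y_k'|+\sum_{k=1}^K(\theta_k-\theta_k')^2\Big\}.\tag{10}$$
Write $p=f/z$ and $p'=f'/z'$. The functions $f$ and $f'$ are on steps with different indices on a set of length $h\sum_k|y_k-y_k'|$. There the indices are adjacent, so $|\sqrt f-\sqrt{f'}|\asymp1$. For $1\le k\le K$, both are on step $k$ on a set of length $\asymp h$, and there $|\sqrt f-\sqrt{f'}|\asymp|\theta_k-\theta_k'|$. So $\|\sqrt f-\sqrt{f'}\|_2^2$ has the order stated in (10).

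It remains to account for the normalizers. We have $H(p,p')\le2\|\sqrt f-\sqrt{f'}\|_2/\sqrt z$. Conversely, integration outside the slot gives $|z^{-1/2}-z'^{-1/2}|\le\sqrt2\,H(p,p')$. The triangle inequality then gives $\|\sqrt f-\sqrt{f'}\|_2\le CH(p,p')$. This proves (10).

Partition the parameter box by a grid whose origin is the parameter of $p$. Use mesh $(n_1h)^{-1}$ for the jumps and $(n_1h)^{-1/2}$ for the positive heights. Index the cells by $(i,i')\in\mathbb Z^{K+1}\times\mathbb Z^{K_+}$.

Each cell has prior mass at most $C(n_1h)^{-\kappa}$, and squared Hellinger diameter at most $C/n_1$. Since $H^2$ is convex, any mixture $\bar p$ over a cell is within squared distance $C/n_1$ of every member of that cell. By (10) and the triangle inequality,
$$n_1H^2(p,\bar p)\ge c(\|i\|_1+\|i'\|_2^2)-C.$$

Let $W_n=M_{s,n}e^{-S_n}$. The contribution of one cell to $W_n$ is multiplied at time $t$ by $\bar p_t(U_t)/p(U_t)$, where $\bar p_t$ is a predictable mixture over that cell. The square root of this factor has conditional mean $1-H^2(p,\bar p_t)/2$. By subadditivity of the square root,
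$$E_pW_{n_1}^{1/2}\le C(n_1h)^{-\kappa/2}\sum_{i,i'}e^{-c(\|i\|_1+\|i'\|_2^2)}\le C(n_1h)^{-\kappa/2}.$$
The process $W_n^{1/2}$ is a nonnegative $P_p$-supermartingale, so Ville's inequality gives the claim. ∎

**Lemma 4.** *Let $\nu_1,\ldots,\nu_N$ be priors on densities bounded by $R$. Suppose that $\int pp'\le1+\eta$, with $\eta\ge0$, whenever $p$ and $p'$ come from different priors. Let $Q_s$ be the mixture law of the stream under $\nu_s$, and $M_{s,t}$ its likelihood ratio to $P_0$. For a stopping time $\tau$, integers $0\le n'<n$ and $\Gamma\ge1$, put $\beta=P_0(n'<\tau\le n)$. Then*
$$\frac1N\sum_sQ_s\Big(n'<\tau\le n,\ \max_{t\le\tau}M_{s,t}\le\Gamma\Big)\le\beta+\Big[\beta\Big\{\frac{R\Gamma}N+(1+\eta)^n-1\Big\}\Big]^{1/2}.$$

*Proof.* Stop $M_{s,t}$ at $\tau\wedge n$ or when it first exceeds $\Gamma$, whichever is earlier. Let $Z_s$ be its terminal value. Then $E_0Z_s=1$ and $Z_s\le R\Gamma$, so $E_0Z_s^2\le R\Gamma$.

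At each time, a stopped process is multiplied either by 1 or by a predictable mixture of its densities, evaluated at $U_t$. For $s\ne s'$, the product of the two factors has conditional mean at most $1+\eta$. Hence $E_0Z_sZ_{s'}\le(1+\eta)^n$.

So $Z=N^{-1}\sum_sZ_s$ has mean 1 and variance at most $R\Gamma/N+(1+\eta)^n-1$. By a change of measure, the left side of the claim is at most $E_0\{Z\,\mathbb 1(n'<\tau\le n)\}$. The Cauchy–Schwarz inequality bounds this by $\beta+(\beta\,\mathrm{Var}_0Z)^{1/2}$. ∎

## Appendix C. Discussion

Given $B_0$ and a lower bound for $\delta_{\mathcal B}$, the criterion is additive over arcs. Dynamic programming therefore computes $\Lambda_n$ in polynomial time, although at a higher cost than the tests of Hao and Chan. Restricting to $K=1$ preserves validity, takes $O(n^2)$ operations, and retains the guarantees of Examples 1 and 2.

The additive constants have not been optimized, and we make no claim about performance at small sample sizes. Lower-order terms for general profiles, and for $d\ge2$, remain open.
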